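\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newenvironment{Proof}{{\noindent\it Proof.}\quad}{\hfill $\square$\par}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}
\title{An exact criterion and exact worst-case rates for prescribed-time stability\\ of cascades and networks with tame linear gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We replace the cascaded prescribed-time theorem of Wang, Chen and Zhang by a necessary and sufficient criterion that holds on every directed graph. The subsystems are nonlinear, and their Lyapunov functions obey linear differential inequalities with time-varying gains. The gains are assumed to be tame, a non-oscillation property of all functions built from the remaining time by arithmetic, powers, exponentials, logarithms and integrals. We determine the worst-case response of each subsystem up to a constant factor, using only algebraic operations, derivatives, integrals and exponentials. The formula belongs to a finite list, of at most factorial size, and is recognized by an explicit test. All networks with the given gains are prescribed-time stable if and only if this formula tends to zero. No small-gain margin, growth bound or spectral gap is assumed. We also show that the original cascade condition is not sufficient as stated. Exact conditions on tame gains are then obtained for a vehicle tracking-error model and for the simultaneous formation of velocity-controlled vehicles.
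\end{abstract}
\end{frontmatter}

\section{Introduction}
Rendezvous, interception and formation tasks often have a deadline $t_f$. Prescribed-time control meets it with gains that become unbounded as $t\to t_f$ \cite{Song}. A vehicle controller has several loops and a formation has several vehicles, so one must know when separately designed subsystems still meet the deadline after they are connected. Two lines of work bear on this question.

\emph{Prescribed-time interconnections:}
Wang, Chen and Zhang base their space-and-time-synchronized tracking scheme on a cascade theorem \cite[Theorem 2]{WCZ}. It allows persistent disturbances and unbounded couplings, and imposes one limit condition on each link. That condition overlooks slow transients and the accumulation of gains along a path; Section~\ref{sec:ex} gives a counterexample of each kind. Krishnamurthy, Khorrami and Tzes \cite{KKT} obtained sufficient conditions for cascade and feedback interconnections of any number of subsystems, using polynomially bounded blow-up functions and diagonal stability. Zuo, Li and Zhu \cite{ZLZ} gave a sufficient small-gain criterion for two disturbed subsystems. For linear systems, Shakouri \cite{Sha} gave an exact but non-constructive characterization. Abdel Aal et al.\ \cite{ACVC} settled the scalar and diagonal cases, and left open a verifiable criterion for non-normal matrices.

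\emph{Systems with several time scales:}
Levinson's method gives the asymptotics of a linear system once it is nearly diagonal and satisfies a dichotomy condition \cite{Eas}. For non-oscillating coefficients, second-order equations are treated in \cite{Ros}, formal solutions in \cite{vdH}, and the structure of the solution space in \cite[Section 7.4]{ADH}. Two ideas used below come from other subjects. The successive merging of clusters is modelled on the hierarchies of metastable Markov chains \cite{FK,LX}. The comparison of an evolution with a definable discounted equation comes from stochastic games \cite{BK,BGV}.

\emph{Contributions of this work:}
We assume linear dissipation inequalities (Assumption~\ref{as}) with tame gains (Definition~\ref{def:tame}).
\begin{enumerate}[(i)]
\item Theorem~\ref{main} gives the worst-case response of every subsystem up to a constant factor, and decides whether all networks with the given gains are prescribed-time stable. The criteria of \cite{KKT,ZLZ} do not need tameness, but are only sufficient. Here the graph is arbitrary, loop gains may tend to one, and the gains need not be polynomially bounded.
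\item The theorem answers the question of \cite{ACVC} for Metzler matrices with tame entries. It also yields a static equation for the decay exponents, and a closed formula for fast networks with polynomially bounded gains (Corollaries~\ref{cor:exp} and \ref{cor:fast}).
\item The gain condition of \cite[Theorem 3]{WCZ} is replaced by an exact one for the same error model (Corollary~\ref{cor:veh}). An exact condition is also given for the formation of velocity-controlled vehicles with a different gain on each directed link (Theorem~\ref{thm:form}).
\end{enumerate}

\emph{Notation:}
Put $\mu=1/(t_f-t)$. Relations between functions of $t$ are meant near $t_f$, unless an interval is specified. We write $f\preceq g$ if $|f|\le Cg$ for a constant $C$, and $f\prec g$ if $f/g\to0$. We write $f\asymp g$ if $f\preceq g\preceq f$. The symbol $\int f$ denotes the integral from $t_1$ to $t$, where $t_1$ is fixed close enough to $t_f$, and $f$ is \emph{integrable} if $\int|f|$ is bounded. Products, quotients, $\exp$, $\ln$ and order relations act on vectors componentwise, and $\one$ is the vector of ones. A matrix $K$ is \emph{Metzler} if its off-diagonal entries are nonnegative. Its largest real eigenvalue $\Lambda(K)$ has a nonnegative left eigenvector, and $Ky\le cy$ with $y>0$ implies $\Lambda(K)\le c$ \cite{BP}.

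\section{Formulation of the network stability problem}
\subsection{Network modelling}
Consider on $[0,t_f)$ the subsystems
\begin{equation}\label{net}
\Sigma_i:\quad \dot x_i=f_i(t,x,\Delta),\qquad x_i\in\mathbb R^{n_i},\quad i=1,\dots,n.
\end{equation}
Each $f_i$ is continuous and locally Lipschitz in $x=(x_1,\dots,x_n)$, and the disturbance $\Delta$ is measurable and bounded. The \emph{gains} are continuous functions $a_i$, $b_i\ge0$ and $c_{ij}\ge0$ on $[0,t_f)$, with $c_{ii}=0$.

\begin{assumption}\label{as}
There are $\underline\alpha,\chi\in\mathcal K_\infty$ and continuous functions $W_i(t,x)\ge\underline\alpha(\|x_i\|)$ with $W_i(0,0)=0$. Wherever $W_i>0$, it is $C^1$ and its derivative along \eqref{net} satisfies
\begin{equation}\label{diss}
\dot W_i\le-a_iW_i+\sum_jc_{ij}W_j+b_i\chi(\|\Delta\|).
\end{equation}
\end{assumption}

\begin{definition}
The network is prescribed-time stable if its solutions exist on $[0,t_f)$ and satisfy there
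$\|x(t)\|\le\gamma(\|x(0)\|+\sup\|\Delta\|,\mu(t))$ for some $\gamma\in\mathcal{KL}$.
\end{definition}

\begin{problem}\label{prob}
For which gains is every network satisfying Assumption~\ref{as} prescribed-time stable, and what is the worst-case rate of each subsystem?
\end{problem}

Let $L=\diag(a_i)-(c_{ij})$ and $b=(b_1,\dots,b_n)^T$. Add a node $0$ for the disturbance, and define $z=(z_0,\dots,z_n)^T$ by
\begin{equation}\label{comp}
\dot z=Mz,\qquad z(0)=\one,\qquad M=\begin{bmatrix}0&0\\ b&-L\end{bmatrix}.
\end{equation}
Then $z_0\equiv1$, and $z>0$ because $M$ is Metzler. The usual comparison principle identifies $z$ as the worst-case response.

\begin{lemma}\label{lem:comp}
Under Assumption~\ref{as}, solutions exist on $[0,t_f)$ and satisfy there
\[
W_i(t,x(t))\le Dz_i(t),\qquad D=\max\Big\{\max_jW_j(0,x(0)),\ \sup\chi(\|\Delta\|)\Big\}.
\]
The network $\dot x=-Lx+b\Delta$ with $W_i=|x_i|$, $x(0)=\one$ and $\Delta\equiv1$ attains these bounds. All networks satisfying Assumption~\ref{as} are prescribed-time stable if and only if $z_i\to0$ for $i=1,\dots,n$.
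\end{lemma}
\begin{Proof}
See \ref{appA}.
\end{Proof}

Problem~\ref{prob} thus requires the asymptotics of \eqref{comp}. When the graph has cycles, this system is in general not solvable by quadratures, and its frozen-time eigenvalues can give the wrong answer (Section~\ref{sec:ex}).

\begin{remark}
The Lyapunov hypotheses of \cite[Theorem 2]{WCZ} are covered as well. In the notation of that paper, with $\alpha_{i1}$ continuously differentiable in $t$, the functions $W_i=(V_i/\alpha_{i1})^{1/2}\ge\|x_i\|$ satisfy
\begin{equation}\label{quad}
\dot W_i\le-a_iW_i+c_{i,i+1}W_{i+1}+d_i\|\Delta\|^2/(2W_i).
\end{equation}
Here $2a_i=\alpha_{i3}/\alpha_{i2}+\dot\alpha_{i1}/\alpha_{i1}$, $2c_{i,i+1}=c_{g,i}\alpha_{i6}/\alpha_{i1}$, and $d_i$ is a constant multiple of $\alpha_{i4}^2/(\alpha_{i1}\alpha_{i3})$. The coupling is absent for $i=n$.

Define $\phi_i>0$ by $(\phi_i^2)^{\textstyle\cdot}=-2a_i\phi_i^2+d_i$ and $\phi_i(0)=1$. Take $b_i=d_i/(2\phi_i)$ and $\chi(r)=r$, so that $z_i\ge\phi_i$. Where $W_i>Dz_i$, the last term of \eqref{quad} is at most $b_iD$, which is all that the proof of $W_i\le Dz_i$ uses.

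This conversion loses only a constant factor. Indeed, the cascade
\[
\dot x_i=-a_ix_i+c_{i,i+1}x_{i+1}+\frac{d_i\Delta^2x_i}{2\max\{x_i^2,\phi_i^2\}}
\]
satisfies \eqref{quad} with $W_i=|x_i|$. For $x(0)=\one$ and $\Delta\equiv1$ it has $x_i\ge\phi_i$. Variation of constants and downward induction on $i$ then give $z_i\le(n-i+1)x_i$.
\end{remark}

\subsection{Tame gains}
``Definable'' refers to the Pfaffian closure of the real field. By Speissegger's theorem \cite{Spe}, this structure is o-minimal and has the following closure property: if $I$ is an open interval and $\Psi:I\times\mathbb R\to\mathbb R$ is definable and $C^1$, then every solution of $\dot y=\Psi(t,y)$ on $I$ is definable.

\begin{definition}\label{def:tame}
A function is tame if it is definable on some interval $(t_1,t_f)$.
\end{definition}

Examples are $\mu^h$, $\mu(\ln\mu)^h$ and $\exp(\mu^h)$ for real $h$. We use the following standard consequences \cite{vdD,Spe}.
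\begin{itemize}
\item[(T1)] Tame functions are closed under arithmetic, $\exp$, $\ln$, maxima, differentiation and integration. A definable family of nonempty sets has a definable selection. In particular, the ordered real eigenvalues and singular values of a tame matrix are tame, and eigenvectors can be chosen tame.
\item[(T2)] Near $t_f$, a tame function is $C^1$ and monotone, and is positive, negative or identically zero. Hence it has a limit in $[-\infty,\infty]$, and a bounded tame function has an integrable derivative. If $f$ and $g\ge0$ are tame, $f$ is integrable and $g$ is not, then $f\prec g$.
\item[(T3)] If $f$ and $\sigma$ are tame and $\sigma\to\infty$, then $\lim f/\sigma=\lim\dot f/\dot\sigma$. Both limits exist by (T2), and they agree by l'H\^opital's rule.
\end{itemize}
From now on all gains are tame.

\section{Prescribed-time stability analysis}
\subsection{An exact criterion for arbitrary interconnections}
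A \emph{profile} is a vector $E=(E_0,\dots,E_n)^T$ of positive tame functions. The scaling $z=E\zeta$ turns \eqref{comp} into $\dot\zeta=K_E\zeta$, with the Metzler matrix
\[
K_E=\diag(E)^{-1}M\diag(E)-\diag(\dot E/E).
\]
Define the \emph{defect} $\rho_E$ and the map $F_E$ by
\[
\rho_E=\|K_E\one\|_\infty=\|(ME-\dot E)/E\|_\infty,\qquad
F_E(t,v)_i=\sum_{j=0}^n(K_E)_{ij}e^{v_j-v_i}.
\]
For every tame vector $v$,
\begin{equation}\label{defect}
\rho_{Ee^v}=\|F_E(t,v)-\dot v\|_\infty .
\end{equation}

\begin{definition}
A profile $E$ is accepted if $K_E\xi$ is integrable for some tame vector $\xi\asymp\one$.
\end{definition}

Part (iii) of the next lemma tests acceptance directly from $K_E$.

\begin{lemma}\label{lem:prof}
Let $E$ be a profile.
\begin{enumerate}[(i)]
\item $\|\ln z-\ln E\|_\infty\le C+\int\rho_E$ for some constant $C$.
\item For fixed $t$ and $\nu>0$, the equation $\nu u=F_E(t,u)$ has exactly one solution $u$. It satisfies $\nu\|u-v\|_\infty\le\|\nu v-F_E(t,v)\|_\infty$ for all $v$.
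\item Let $\Pi(t)$ be the orthogonal projector onto the span of the right singular vectors of $K_E$ whose singular values are integrable. Then $E$ is accepted if and only if the range of $\lim_{t\to t_f}\Pi$ contains a vector with positive entries.
\end{enumerate}
\end{lemma}
\begin{Proof}
See \ref{appA}.
\end{Proof}

The following algorithm works with pairs $(\mathcal P,E)$, where $\mathcal P$ partitions $\{0,\dots,n\}$ into blocks and $E$ is a profile. Once two nodes share a block, the ratio of their components of $E$ is never changed.

\begin{algorithm}\label{alg}
Start from the partition into singletons and $E=\one$. Treat each pair as follows.
\begin{enumerate}[(i)]
\item (Normalize.) For each block $A$, multiply all $E_i$, $i\in A$, by $\exp\int\Lambda((K_E)_{AA})$. Record the new $E$ as a candidate. Every diagonal block of the new matrix $K=K_E$ has $\Lambda(K_{AA})=0$.
\item (Aggregate.) Choose tame vectors $\ell_A\ge0$ with $\ell_A^TK_{AA}=0$ and $\ell_A^T\one=1$. Put $Q_{AA}=0$ and
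\begin{equation}\label{omega}
Q_{AB}=\ell_A^TK_{AB}\one\quad(A\ne B),\qquad q=\sum_{A,B}Q_{AB},\qquad
\omega=\Lambda(Q)+\frac{q}{1+\int q}.
\end{equation}
If $q$ is integrable, this branch ends.
\item (Merge.) Otherwise create one successor for each ordered pair $(A,B)$ with $Q_{AB}>0$. Multiply all $E_i$, $i\in A$, by $Q_{AB}/\omega$, or by one chosen tame function of the same order, and replace $A$ and $B$ by $A\cup B$. Return to (i) with each successor.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Let the gains $a_i$, $b_i\ge0$, $c_{ij}\ge0$ be continuous on $[0,t_f)$ and tame.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg} makes at most $n$ merges along each branch and returns at most $2\,n!\,(n+1)!$ candidates. At least one candidate is accepted.
\item Every accepted profile $E$ satisfies $z\asymp E$. Hence, near $t_f$, every network satisfying Assumption~\ref{as} obeys
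\[
W_i(t,x(t))\le CDE_i(t),\qquad i=1,\dots,n,
\]
where $C$ depends only on the gains and $E$. One solution of one such network attains all these bounds up to a constant factor.
\item Let $E$ be accepted. All networks satisfying Assumption~\ref{as} are prescribed-time stable if and only if $E_i\to0$ for $i=1,\dots,n$.
\end{enumerate}
\end{theorem}
\begin{Proof}
See \ref{appB}.
\end{Proof}

\begin{remark}
Three comments describe the scope of the theorem.
\begin{enumerate}[(i)]
\item Necessity refers to the class of networks with the given gains. A particular network may do better than \eqref{diss} predicts. For a linear system $\dot x=-L(t)x$ with $-L$ Metzler and tame, the choice $b=0$ makes the criterion exact for that system itself.
\item The procedure is finite when operations on functions, including limits and integrability tests, count as single steps. We claim neither machine decidability nor a polynomial number of candidates.
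\item Lemma~\ref{lem:comp} does not need tameness. Other gains can therefore be replaced by tame bounds, from below for $a_i$ and from above for $b_i$ and $c_{ij}$. The criterion is then only sufficient.
\end{enumerate}
\end{remark}

\subsection{Criteria without branching}
Decay exponents on a chosen scale can be read from one static equation. For $\sigma=\ln\mu$, the next result characterizes the relations $z_i=\mu^{p_i+o(1)}$.

\begin{corollary}\label{cor:exp}
Let the gains and $\sigma\to\infty$ be tame. Near $t_f$, the equations
\[
\frac{\dot\sigma}{\sigma}\,u_i=-a_i+\sum_jc_{ij}e^{u_j-u_i}+b_ie^{-u_i},\qquad i=1,\dots,n,
\]
have a unique solution. For $p\in\mathbb R^n$, we have $(\ln z_i)/\sigma\to p_i$ for all $i$ if and only if $u_i/\sigma\to p_i$ for all $i$.
\end{corollary}
\begin{Proof}
Put $u_0=p_0=0$ and $\nu=\dot\sigma/\sigma$. The equations read $\nu u=F_{\one}(t,u)$, so by Lemma~\ref{lem:prof}(ii) their solution exists and is unique, hence tame. By (T3), every tame $v$ with $v/\sigma\to p$ satisfies $\|\nu v-\dot v\|_\infty\prec\dot\sigma$.

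If $u/\sigma\to p$, then \eqref{defect} gives $\rho_{e^u}\prec\dot\sigma$, and Lemma~\ref{lem:prof}(i) gives $\|\ln z-u\|_\infty\prec\sigma$.

Conversely, let $(\ln z)/\sigma\to p$. Theorem~\ref{main} and Step 1 of its proof provide a profile $e^v\asymp z$ with integrable defect. Then $v/\sigma\to p$, so $\|\nu v-F_{\one}(t,v)\|_\infty\prec\dot\sigma$. Lemma~\ref{lem:prof}(ii) gives $\|u-v\|_\infty\prec\sigma$.
\end{Proof}

Let $\lambda=-\Lambda(-L)$ be the smallest real eigenvalue of $L$. If $\lambda>0$, then $L$ is a nonsingular M-matrix. Its principal submatrices have nonnegative inverses, and $L^{-1}$ has spectral radius $1/\lambda$ \cite{BP}.

\begin{lemma}\label{lem:M}
If $\lambda>0$, $y\ge0$ and $Ly\ge0$, then $L^{-1}y\le(n/\lambda)y$.
\end{lemma}
\begin{Proof}
Let $g$ be the $k$th column of $G=L^{-1}$. The vector $w=G_{kk}y-y_kg$ has $w_k=0$ and $(Lw)_i\ge0$ for $i\ne k$, so $w\ge0$. Thus $G_{ik}y_k\le G_{kk}y_i\le y_i/\lambda$. Now sum over $k$.
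\end{Proof}

\begin{corollary}\label{cor:fast}
Let the gains be tame, with $b_i>0$ and $a_i,c_{ij},b_i,1/b_i\preceq\mu^m$ for some $m$. If $\mu\prec\lambda$, then $z_i\asymp(L^{-1}b)_i$. In particular, for a cascade with such gains and $\mu\prec\min_ia_i$, the exact stability condition is
\begin{equation}\label{path}
\frac{c_{i,i+1}\cdots c_{j-1,j}\,b_j}{a_i\cdots a_j}\to0\qquad\text{for all }i\le j.
\end{equation}
\end{corollary}
\begin{Proof}
Put $y=L^{-1}b$ and $H=\diag(\dot y/y)$. We have $y_i\ge b_i/a_i$ and $\det L\ge\lambda^n$. With Cramer's rule these give $|\ln y_i|\preceq\ln\mu$, so $\|H\|\preceq\mu\prec\lambda$ by (T3).

By Lemma~\ref{lem:M}, the operator norm of $L^{-1}H$ for the weighted norm $\|v/y\|_\infty$ is at most $n\|H\|/\lambda$, which tends to zero. Hence $\tilde y=(I+L^{-1}H)^{-1}y$ satisfies $\tilde y/y\to\one$ and $(L+H)\tilde y=b$. This says that $K_E\xi=0$ for $E=(1,y)$ and $\xi=(1,\tilde y/y)$, so $E$ is accepted. For a cascade, $\lambda=\min_ia_i$, and $y_i$ is the sum over $j\ge i$ of the quotients in \eqref{path}.
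\end{Proof}

\subsection{Gain selection for vehicle tracking}
The closed-loop tracking errors are modelled in \cite[Eq.~(29)]{WCZ} by
\begin{equation}\label{veh}
\dot x_1=-\Big(k_1\mu_1+\frac{\dot\mu_1}{\mu_1}\Big)x_1+\bar Mx_2,\qquad
\dot x_2=-\Big(k_2\mu_2+\frac{\dot\mu_2}{\mu_2}\Big)x_2+\Delta,
\end{equation}
with constants $k_1,k_2>0$. The vector $x_1$ contains the range and line-of-sight errors, and $x_2$ contains the speed and heading errors. We take this model as given.

\begin{corollary}\label{cor:veh}
Let $\mu_1,\mu_2,g$ be positive, $C^1$ and tame, with $\mu_1,\mu_2\to\infty$. System \eqref{veh} is prescribed-time stable for every coupling with $\|\bar M\|\le g(t)$ if and only if
\[
g\prec\mu_2\,(\mu_1+\dot\mu_1/\mu_1).
\]
\end{corollary}
\begin{Proof}
Take $W_i=\|x_i\|$, $a_i=k_i\mu_i+\dot\mu_i/\mu_i$, $c_{12}=g$, $c_{21}=0$ and $b=(0,1)^T$. The coupling $\bar M=gI$ realizes the response $z$. The function $y=\mu_2z_2$ solves $\dot y=\mu_2(1-k_2y)$, so $z_2\asymp1/\mu_2$. Both $z_i$ are tame, being given by quadratures. For $\sigma=\exp\int a_1\to\infty$ we have $(\sigma z_1)^{\textstyle\cdot}=\sigma gz_2$, and (T3) gives $\lim z_1=\lim gz_2/a_1$.
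\end{Proof}

\begin{remark}
For zero terminal range, \cite{WCZ} takes $g\asymp\mu$ and requires $\mu\prec\mu_1\mu_2$. For $\mu_i=\mu^{h_i}$ this means $h_1+h_2>1$, whereas all $h_1,h_2>0$ suffice. For $\mu_i=(1+\ln(t_f\mu))^{h_i}$ with $h_i>0$, the requirement of \cite{WCZ} never holds, whereas the exact condition is $h_2>1$.
\end{remark}

\section{Extension to simultaneous formation over a directed graph}
Let $p_i$ be the position of vehicle $i$ relative to the target, and suppose that $\dot p_i=u_i+\Delta_i$. The bounded term $\Delta_i$ collects the target's velocity and the error of the inner control loop. Given $C^1$ references $p_{d,i}$ that reach the formation at $t_f$, put $x_i=p_i-p_{d,i}$ and $x_0=0$. Consider the commands
\begin{equation}\label{form}
u_i=\dot p_{d,i}-\sum_{j=0}^nw_{ij}(t)(x_i-x_j),\qquad w_{ij}\ge0,\quad w_{ii}=0.
\end{equation}
Only vehicles with $w_{i0}>0$ need to sense the target. With $a_i=\sum_{j=0}^nw_{ij}$ and $c_{ij}=w_{ij}$, the matrix $L$ is the grounded Laplacian. It satisfies $L\one\ge0$, so $\lambda\ge0$. The next condition is analogous to the cooling conditions of simulated annealing \cite{Haj,Tsi}.

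\begin{theorem}\label{thm:form}
Let the weights $w_{ij}$ be continuous and tame. The formation errors under \eqref{form} are prescribed-time stable if and only if $\lambda$ is not integrable.
\end{theorem}
\begin{Proof}
Assumption~\ref{as} holds with $W_i=\|x_i\|$ and $b=\one$. The response $z$ is realized when all $x_i(0)$ and $\Delta_i$ equal one unit vector. So stability is equivalent to $z_i\to0$ for all $i\ge1$.

\emph{Step 1.} Necessity.

Take a profile $Z\asymp z$ with integrable defect, as in the proof of Corollary~\ref{cor:exp}, and put $\bar Z=(Z_1,\dots,Z_n)^T$. Then $-(L\bar Z)_i\le\dot Z_i+\rho_ZZ_i$, so
\[
-\lambda\le\max_{i\ge1}\dot Z_i/Z_i+\rho_Z.
\]
By (T2), one index $i$ attains the maximum near $t_f$. Hence $\int\lambda\ge-\ln Z_i-C\to\infty$.

\emph{Step 2.} Sufficiency.

Here $\lambda>0$ near $t_f$. By Lemma~\ref{lem:M}, the tame vector $\xi=\one+\lambda L^{-1}\one$ satisfies $\one\le\xi\le(n+1)\one$. Thus $\dot\xi$ is integrable, and $L\xi\ge\lambda\one\ge\lambda\xi/(n+1)$. Let $y$ solve
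\[
\dot y=\Big(\|\dot\xi\|_\infty-\frac{\lambda}{n+1}\Big)y+1,\qquad y(t_1)=\|z(t_1)\|_\infty.
\]
Then $(y\xi)^{\textstyle\cdot}\ge-L(y\xi)+\one$, so $z_i\le(n+1)y$ for $i\ge1$. The transition factor of the equation for $y$ is uniformly bounded, and tends to zero for each starting time. Dominated convergence on $[t_1,t_f)$ gives $y\to0$.
\end{Proof}

\section{Examples}\label{sec:ex}
All examples are computed analytically. We take $t_f=1$, so that $\dot\mu=\mu^2$.

\emph{Failure of the link-by-link condition.}
Theorem 2 of \cite{WCZ} asserts stability under the condition $\alpha_{i6}/(\alpha_{i3}\alpha_{i+1,5})\to0$. Consider
\[
\dot x_1=-\mu x_1+\mu^{3/2}x_2,\qquad \dot x_2=-\tfrac12\mu x_2.
\]
Its hypotheses hold with $\tau=\mu$, $V_i=\mu^{1/2}x_i^2$ and
\[
\alpha_{13}=\tfrac32\mu^{3/2},\quad \alpha_{23}=\tfrac12\mu^{3/2},\quad
\alpha_{i4}=2\mu^{1/2},\quad \alpha_{25}=\tfrac14\mu,\quad \alpha_{16}=2\mu^2.
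\]
Nevertheless $(x_1,x_2)=(1,\mu^{-1/2})$ is a solution.

Faster gains do not repair the condition. For the linear cascade with $n=3$, $a_i=\mu^2$, $c_{i,i+1}=\mu^3$ and $b_i=1$, the same $V_i$ make both quotients of order $1/\mu$. Corollary~\ref{cor:fast} gives $z_1\asymp1$.

\emph{A loop whose gain tends to one.}
Let $a_1=a_2=\mu^2+\beta$, $c_{12}=\mu^3$, $c_{21}=\mu$ and $b=0$, with $\beta$ continuous and tame. The isolated node $0$ is omitted. The first aggregation gives $Q_{12}=\mu^3$, $Q_{21}=\mu$ and $\omega\asymp\mu^2$, so merging sets $E_1/E_2=\mu$. Normalization gives, up to bounded factors,
\[
E=e^{-\int\beta}\begin{bmatrix}\mu^{1/2}\\ \mu^{-1/2}\end{bmatrix},\qquad
K_E=\begin{bmatrix}-\mu^2-\mu/2&\mu^2\\ \mu^2&-\mu^2+\mu/2\end{bmatrix}.
\]
This profile is accepted, since $K_E\,(1,\,1+1/(2\mu))^T=(0,\,1/4)^T$. The loop is therefore stable exactly when $\int\beta-\frac12\ln\mu\to\infty$.

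For $\beta=k\mu$ the condition is $k>1/2$. For every $k>0$, however, the loop gain $c_{12}c_{21}/(a_1a_2)$ stays below one and tends to one, and the integrals of both frozen eigenvalues tend to $-\infty$. On the boundary, $\beta=\mu/2+k\mu/\ln(e\mu)$ gives $z_1\asymp(\ln\mu)^{-k}$.

\emph{A loop without a closed-form solution.}
Let $a_i=b_i=0$, $c_{12}=\mu^2$ and $c_{21}=\mu^3$. As a function of $\mu$, $z_1$ solves Airy's equation, which has no nonzero Liouvillian solution \cite{Kap}. So $\asymp$ cannot be replaced by equality for the candidates of Theorem~\ref{main}. One merge, with $\omega\asymp\mu^{5/2}$, recovers the classical estimate $z_1\asymp\mu^{-1/4}\exp(\frac23\mu^{3/2})$.

\emph{A link that is too strong.}
For two vehicles, let $w_{10}=w_{21}=\mu$, $w_{20}=0$ and $w_{12}=\mu(\ln(e\mu))^h$ with $h\ge0$. Then $\lambda\asymp\det L/\operatorname{tr}L\asymp\mu/(\ln\mu)^h$. By Theorem~\ref{thm:form}, the formation errors are prescribed-time stable exactly when $h\le1$. Increasing a single gain can thus destroy simultaneous arrival.

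\section{Conclusion}
For networks described by linear dissipation inequalities with tame gains, at most $n$ merges lead to a formula for the worst-case response, exact up to a constant factor. This gives a necessary and sufficient criterion for prescribed-time stability of the whole class of networks, on every graph. Two questions are left open: whether the correct merges can be found in polynomially many steps, and whether a similar criterion holds for linear systems that are not Metzler.

\appendix
\section{Proofs of Lemmas \ref{lem:comp} and \ref{lem:prof}}\label{appA}
\emph{Lemma~\ref{lem:comp}.}
Put $m_i=\max\{W_i-Dz_i,0\}$ along a solution, so that $m_i(0)=0$. Where $m_i>0$, it is locally absolutely continuous and $\dot m_i\le|a_i|m_i+\sum_jc_{ij}m_j$ almost everywhere. Integrating from the last zero of $m_i$ gives
\[
m_i(t)\le\int_0^t\Big(|a_i|m_i+\sum_jc_{ij}m_j\Big)\,ds.
\]
Gr\"onwall's inequality yields $m_i\equiv0$. Hence $\|x_i\|\le\underline\alpha^{-1}(Dz_i)$, which excludes escape before $t_f$. The constant $D$ is bounded by a class $\mathcal K$ function of $\|x(0)\|+\sup\|\Delta\|$. So if all $z_i\to0$, $i\ge1$, we obtain a $\mathcal{KL}$ estimate. The linear network in the statement satisfies Assumption~\ref{as} with $\underline\alpha(r)=\chi(r)=r$ and has the solution $x_i=z_i$, which proves the converse.

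\medskip
\emph{Lemma~\ref{lem:prof}.}
(i) The vectors $E\exp(\pm(C+\int\rho_E))$ are a supersolution and a subsolution of the Metzler system \eqref{comp}. For large $C$ they enclose $z$ at $t_1$, and hence afterwards.

(ii) Let $u,v$ be any two vectors. After exchanging them if necessary, choose $i$ with $u_i-v_i=\|u-v\|_\infty$. Then $u_j-u_i\le v_j-v_i$ for all $j$, so $F_E(t,u)_i\le F_E(t,v)_i$. The map $T(v)=\nu v-F_E(t,v)$ therefore satisfies
\[
\|T(u)-T(v)\|_\infty\ge\nu\|u-v\|_\infty .
\]
It is continuous and injective, and its image is closed. The image is also open, by invariance of domain. Hence $T$ is bijective, and both claims follow.

(iii) By (T2), the integrable singular values are of smaller order than the others. So $\Pi$ is well defined and tame, and it converges to a projector. If $\xi_0>0$ lies in the range of the limit, then $\xi=\Pi\xi_0\to\xi_0$ and $K_E\xi$ is integrable.

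Conversely, let $\xi\asymp\one$ be tame with $K_E\xi$ integrable. If $\Pi=I$ there is nothing to prove. Otherwise let $\varsigma$ be the least non-integrable singular value. Then $\varsigma\|(I-\Pi)\xi\|\le\|K_E\xi\|\prec\varsigma$. So the positive vector $\lim\xi$ lies in the range of $\lim\Pi$.

\section{Proof of Theorem \ref{main}}\label{appB}
\emph{Step 1.} Accepted profiles and the number of candidates.

Let $E$ be accepted, with vector $\xi$. By (T2), $\dot\xi/\xi$ is integrable. Hence $E\xi$ has the integrable defect $\|(K_E\xi-\dot\xi)/\xi\|_\infty$, and Lemma~\ref{lem:prof}(i) gives $z\asymp E\xi\asymp E$. Parts (ii) and (iii) now follow from Lemma~\ref{lem:comp}.

A pair with $k$ blocks has at most $k(k-1)$ successors, each with $k-1$ blocks. So the depth is at most $n$, and the last level has at most $n!\,(n+1)!$ pairs. The bounds for successive levels at least double, which gives the stated total. It remains to show that some candidate is accepted.

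\medskip
\emph{Step 2.} For every profile $Z$ there is a candidate $E$ with
\begin{equation}\label{near}
\|\ln(Z/E)\|_\infty\preceq1+\int\rho_Z .
\end{equation}

Say that $Z$ \emph{fits} $(\mathcal P,E)$ if $\zeta=Z/E$ satisfies $\zeta_i\asymp\zeta_j$ whenever $i$ and $j$ share a block. Every profile fits the initial pair, and normalization preserves this property. Let $Z$ fit a normalized pair. We show that either \eqref{near} holds or $Z$ fits a successor. Since the depth is finite, this proves the claim.

We have $\dot\zeta=K\zeta+r\zeta$, where $\|r\|_\infty=\rho_Z$. Put $Y_A=\ell_A^T\zeta_A$, so that $Y_A\asymp\zeta_i$ for all $i\in A$. Define
\[
P_{AB}=Q_{AB}Y_B/Y_A,\qquad \kappa=\max_{A,B}P_{AB}.
\]
Differentiating $Y_A$ and using $\ell_A^TK_{AA}=0$ gives
\begin{equation}\label{agg}
\frac{\dot Y_A}{Y_A}=\psi_A+\varepsilon_A,\qquad
\psi_A=\sum_{B\ne A}\frac{\ell_A^TK_{AB}\zeta_B}{Y_A}\asymp\sum_BP_{AB},
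\end{equation}
where
\[
|\varepsilon_A|\le\varepsilon:=\rho_Z+C\sum_B\|\dot\ell_B\|_1 .
\]
Each $\dot\ell_B$ is integrable, because $\ell_B$ is tame and bounded. If $\kappa$ is integrable or $\kappa\preceq\varepsilon$, integration of \eqref{agg} gives \eqref{near}. This includes the case of a single block, where $\kappa=0$.

By (T2), in the remaining case $\kappa$ is not integrable and $\varepsilon\prec\kappa$. We claim that then
\begin{equation}\label{key}
\omega\asymp\kappa .
\end{equation}
Put $S=\int\kappa$, so that $S\to\infty$. By \eqref{agg} and (T3), the limits
\[
p_A=\lim(\ln Y_A)/S=\lim\psi_A/\kappa
\]
lie in $[0,\infty)$. Moreover, $p_A>0$ exactly when $P_{AB}\asymp\kappa$ for some $B$. One fixed pair attains the maximum in $\kappa$ near $t_f$, so $p^*=\max_Ap_A>0$.

For the upper bound in \eqref{key}, note that $Q$ and $P$ are diagonally similar. Hence $\Lambda(Q)=\Lambda(P)\le n\kappa$. Also $q=\sum P_{AB}Y_A/Y_B\preceq\kappa e^{(p^*+1)S}$, so $\ln(1+\int q)\preceq S$. By (T3), $q/(1+\int q)\preceq\kappa$.

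For the lower bound, choose for each block $A$ with $p_A=p^*$ a block $B(A)$ with $P_{A,B(A)}\asymp\kappa$. There are two cases.
\begin{enumerate}[(a)]
\item Suppose $p_{B(A)}=p^*$ for all such $A$. Then the map $A\mapsto B(A)$ has a cycle. The spectral radius of $P$ is at least the geometric mean of its entries along that cycle, so $\kappa\preceq\Lambda(Q)$.
\item Suppose $p_{B(A)}<p^*$ for some such $A$. Then $\kappa e^{\delta S}\preceq Q_{A,B(A)}\le q$ for some $\delta>0$. Hence $S\preceq\ln(1+\int q)$, and (T3) gives $\kappa\preceq q/(1+\int q)$.
\end{enumerate}
This proves \eqref{key}. Since $\omega\le2q$, the function $q$ is not integrable, and the branch continues. For a pair $(A,B)$ with $P_{AB}=\kappa$ we obtain
\[
Y_A/Y_B=Q_{AB}/\kappa\asymp Q_{AB}/\omega .
\]
Thus $Z$ fits the successor belonging to $(A,B)$.

\medskip
\emph{Step 3.} A scalar equation attached to each candidate.

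For a candidate $E$ and $y>0$, define
\[
R_E(t,y)=\min_{\|v\|_\infty\le y}\|F_E(t,v)\|_\infty .
\]
For $t$ near $t_f$, this function is definable and nonincreasing in $y$. Writing $v=yw$ with $\|w\|_\infty\le1$ shows that it is continuous and locally Lipschitz in $y$. Since $0\le R_E\le\rho_E$, the problem
\begin{equation}\label{ode}
\dot\sigma_E=R_E(t,\sigma_E),\qquad\sigma_E(t_1)=1,
\end{equation}
has a unique solution on $[t_1,t_f)$, and it is nondecreasing.

This solution is tame. By $C^2$ cell decomposition \cite{vdD}, near $t_f$ there are definable $C^2$ functions $0=g_0<g_1<\dots<g_k$ such that $R_E$ is $C^1$ on each band $g_l<y<g_{l+1}$, where $g_{k+1}=\infty$. For $1\le l\le k$, the function $R_E(t,g_l)-\dot g_l$ eventually has constant sign. If it vanishes, uniqueness implies that $\sigma_E$ either equals $g_l$ or never meets it. Otherwise $\sigma_E-g_l$ crosses zero in only one direction, and so has at most one zero.

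Therefore $\sigma_E$ eventually equals some $g_l$, and is tame, or it remains in one band. In the latter case use the coordinate $\ln\frac{y-g_l}{g_{l+1}-y}$, or $\ln(y-g_k)$ in the top band. It turns \eqref{ode} into an equation with a definable $C^1$ right-hand side on a full strip, and Speissegger's theorem applies.

By (T1), there is a tame vector $v_E$ with
\begin{equation}\label{min}
\|v_E\|_\infty\le\sigma_E,\qquad\|F_E(t,v_E)\|_\infty=\dot\sigma_E .
\end{equation}
If $\sigma_E$ is bounded, then $\xi=e^{v_E}\asymp\one$, and $K_E\xi=\xi F_E(t,v_E)$ is integrable. In that case $E$ is accepted.

\medskip
\emph{Step 4.} Some $\sigma_E$ is bounded.

Suppose that $\sigma_E\to\infty$ for every candidate. There are finitely many candidates, so by (T2) we can choose $E$ with $\sigma=\sigma_E$ smallest near $t_f$. Put $\nu=\dot\sigma/\sigma>0$, and let $u$ be the solution of $\nu u=F_E(t,u)$. It is unique, hence tame. Lemma~\ref{lem:prof}(ii) and \eqref{min} give
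\[
\|u-v_E\|_\infty\le\|v_E\|_\infty+\dot\sigma/\nu\le2\sigma .
\]
So $u/\sigma$ has a finite limit, and $\dot u/\dot\sigma$ has the same limit by (T3). By \eqref{defect}, the profile $Z=Ee^u$ satisfies
\[
\rho_Z=\dot\sigma\,\|u/\sigma-\dot u/\dot\sigma\|_\infty\prec\dot\sigma .
\]
Put $\eta=\sqrt\sigma+\int\rho_Z$. Then $\eta$ is tame, $\eta\to\infty$, $\eta\prec\sigma$ and $\rho_Z\le\dot\eta$.

By Step 2, there is a candidate $\tilde E$ for which $w=\ln(Z/\tilde E)$ satisfies $\|w\|_\infty\preceq\eta$. By (T3), also $\|\dot w\|_\infty\preceq\dot\eta$. Applying \eqref{defect} to $Z=\tilde Ee^w$, we find $C$ and $t_2<t_f$ such that
\[
\|w\|_\infty\le C\eta,\qquad
\|F_{\tilde E}(t,w)\|_\infty\le\rho_Z+\|\dot w\|_\infty\le C\dot\eta\qquad\text{on }[t_2,t_f).
\]
Hence $R_{\tilde E}(t,y)\le C\dot\eta$ whenever $y\ge C\eta$. By \eqref{ode}, the function $\sigma_{\tilde E}-C\eta$ is nonincreasing wherever it is positive on $[t_2,t_f)$, so it is bounded above. Thus
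\[
\sigma_{\tilde E}\preceq\eta\prec\sigma,
\]
contrary to the choice of $E$. Some $\sigma_E$ is therefore bounded, and by Step 3 that candidate is accepted. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{Song} Y. Song, Y. Wang, J. Holloway, M. Krsti\'c, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, Automatica 83 (2017) 243--251.
\bibitem{WCZ} P. Wang, Z. Chen, X. Zhang, Space-and-time-synchronized simultaneous vehicle tracking/formation using cascaded prescribed-time control, arXiv:2109.05162.
\bibitem{KKT} P. Krishnamurthy, F. Khorrami, A. Tzes, Prescribed-time stability properties of interconnected systems, arXiv:2405.00224.
\bibitem{ZLZ} G. Zuo, M. Li, L. Zhu, Small-gain theorem based distributed prescribed-time convex optimization for networked Euler--Lagrange systems, arXiv:2407.19496.
\bibitem{Sha} A. Shakouri, On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems, Automatica 140 (2022) 110173.
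\bibitem{ACVC} O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484.
\bibitem{Eas} M. S. P. Eastham, The Asymptotic Solution of Linear Differential Systems, Oxford University Press, 1989.
\bibitem{Ros} M. Rosenlicht, Asymptotic solutions of $Y''=F(x)Y$, J. Math. Anal. Appl. 189 (1995) 640--650.
\bibitem{vdH} J. van der Hoeven, Transseries and Real Differential Algebra, Lecture Notes in Mathematics 1888, Springer, 2006.
\bibitem{ADH} M. Aschenbrenner, L. van den Dries, J. van der Hoeven, Maximal Hardy fields, arXiv:2304.10846.
\bibitem{FK} M. Freidlin, L. Koralov, Metastable distributions of Markov chains with rare transitions, arXiv:1607.07866.
\bibitem{LX} C. Landim, T. Xu, Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction, arXiv:1512.06597.
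\bibitem{BK} T. Bewley, E. Kohlberg, The asymptotic theory of stochastic games, Math. Oper. Res. 1 (1976) 197--208.
\bibitem{BGV} J. Bolte, S. Gaubert, G. Vigeral, Definable zero-sum stochastic games, Math. Oper. Res. 40 (2015) 171--191.
\bibitem{BP} A. Berman, R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, 1994.
\bibitem{Spe} P. Speissegger, The Pfaffian closure of an o-minimal structure, J. Reine Angew. Math. 508 (1999) 189--211.
\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{Haj} B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311--329.
\bibitem{Tsi} J. N. Tsitsiklis, Markov chains with rare transitions and simulated annealing, Math. Oper. Res. 14 (1989) 70--90.
\bibitem{Kap} I. Kaplansky, An Introduction to Differential Algebra, Hermann, 1957.
\end{thebibliography}
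\end{document}
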